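# A short proof that minimum bisection can be approximated

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum bisection problem asks to split the $n$ vertices of a graph into two halves with as few edges as possible between them. Feige, Krauthgamer and Nissim proved three approximation ratios for it, among them $O(\sqrt n\log n)$. We give a short, self-contained proof of all three. They follow from one deterministic algorithm with ratio $O(\log^2 n)$, which consists of a local search using min-ratio cuts and a single recurrence. The ratio is not new ($O(\log n)$ is known), and the local search is due to Long, Pettie and Saranurak. The contribution is the simpler proof.

## 1 Introduction

Throughout, $G(V,E)$ is an undirected graph with $n\ge 2$ vertices and $m$ edges. The *size* of the cut defined by $S\subseteq V$ is the number of edges with exactly one endpoint in $S$. For even $n$, a cut with $|S|=n/2$ is a *bisection*, and $b$ denotes the smallest size of a bisection. To approximate bisection within ratio $\rho$ is to find, in polynomial time, a bisection of size at most $\rho b$.

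Feige, Krauthgamer and Nissim [5] obtained the first ratio sublinear in $n$. Our aim is to prove their main theorem with as little machinery as possible.

### 1.1 Where is the difficulty?

Suppose that we split the graph into parts, and find in each part a good cut of every cardinality. If no edges join different parts, a knapsack computation combines these cuts into a good bisection. Edges between parts spoil this, because whether such an edge is cut depends on decisions made in two parts at once. Simply paying for all these edges may be far too expensive.

We therefore need an estimate for the number of these edges that are cut. It must be accurate, and it must let us optimize each part separately.

### 1.2 Previous work

The proof in [5] uses three algorithms, all based on the approximation of min-ratio cuts by Leighton and Rao [9]. The algorithm with ratio $O(\sqrt n\log n)$ has cutting, marking, combining and balancing stages. It also needs a separate approximation algorithm for cutting off a few vertices.

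Feige and Krauthgamer [4] improved the ratio to $O(\log^2 n)$. They split parts in two recursively, charge the edges of each split to their endpoints on one side of the solution, and choose these sides by dynamic programming. Two steps take most of the work. First, each split must be an *amortized cut*, which they construct from min-ratio cuts and flows. Second, amortized cuts can be very unbalanced, so the recursion can be deep, and the choices of sides must be restricted to a specially designed family of labelings.

Räcke [12] achieved ratio $O(\log n)$. His proof, also presented in [1], is the simplest earlier one that we know. It starts from the embedding of metrics into random trees [3], and converts distance guarantees into capacity guarantees by duality. It then approximately solves the resulting game, which has exponentially many strategies, and runs a dynamic program on each tree obtained. Alternatively, one can use a single tree that approximates all cuts [7, 13, 6]. Building such a tree requires control over the edges leaving each part as well as the edges inside it.

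In work on connectivity labels, Long, Pettie and Saranurak [10, Lemma 2.4] gave a very short local search that finds a balanced separator whose edges are well connected to one another. They credit [14] as its inspiration, and use it to build the hierarchies introduced in [11].

### 1.3 Our results

We reprove the main theorem of [5], including its extension to edge weights.

**Theorem 1 ([5])** *In simple unweighted graphs, bisection has a deterministic approximation algorithm that achieves each of the ratios*

1. $O(\sqrt{m/b}\,\log n)$,
2. $O(n^{2/3}(\log n)^{4/3}/b^{1/3})$,
3. $O(\sqrt n\log n)$,

*and that finds a bisection of size $0$ when $b=0$. Ratios 1 and 3 also hold with nonnegative rational edge weights, where cuts are measured by weight and $m$ is the total weight.*

We derive it from the following bound, which is known from [4].

**Theorem 2** *Given a graph with nonnegative rational edge weights and an integer $0\le j\le n$, one can find in deterministic polynomial time a set of exactly $j$ vertices whose cut is within ratio $O(\log^2 n)$ of the smallest cut of any such set.*

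We do not improve on Räcke's ratio. Nor do we treat the secondary result of [5], the ratio $O(1+j/\log n)$ for cutting off $j$ vertices, which Theorem 1 does not need.

### 1.4 Techniques

Given a partition of $V$, let $d(S)$ count the endpoints in $S$ of edges that join different parts. The set $S$ cuts at most $\min\{d(S),d(V\setminus S)\}$ of these edges, and this is our estimate.

If the estimate is much larger than the whole cut of $S$, then making the smaller side of that cut into a new part improves the partition. Hence local search makes the estimate accurate. Moreover, the estimate is the minimum of two sums over vertices, and once we choose one of the sums, the parts no longer interact. We try both. This doubles the number of recursive calls at each level, which is affordable because there are at most $\log n$ levels.

The estimate, and the idea of enumerating the choices made at higher levels, come from [4]. The local search is that of [10]. What we add is the observation that they fit together, which we have not seen elsewhere. Allowing many parts gives accuracy and balance at once, so both hard steps of [4] disappear. No tree embedding, game or balancing stage is needed. The edges leaving a part play no role when that part is split.

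The only subroutine is the min-ratio cut algorithm on which [5] also relies, here with vertex weights. We include its standard proof, so that the only result taken on trust is that linear programs can be solved in polynomial time.

### 1.5 Conventions and notation

Logarithms are to base 2. Except in Section 4, edges are unweighted, parallel edges are allowed, and polynomial time means polynomial in $n$ and $m$.

A *part* is a nonempty set $U\subseteq V$, and its edges are those with both endpoints in $U$. For $S\subseteq U$, let $\delta_U(S)$ be the number of edges between $S$ and $U\setminus S$. Let $b_j$ be the minimum of $\delta_V(S)$ over sets with $|S|=j$. For a function $p$ on vertices, write $p(S)=\sum_{v\in S}p(v)$.

Given nonnegative integer vertex weights $d$ on a part $U$, the *ratio* of $S\subseteq U$ is
$$\frac{\delta_U(S)}{\min\{d(S),\,d(U\setminus S)\}},$$
taken to be infinite when the denominator is zero.

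**Theorem 3 (Leighton and Rao [9])** *Given a part $U$ and weights $d$ that are positive on at least two of its vertices, one can find in deterministic polynomial time a set whose ratio is at most $\alpha$ times the minimum, where $\alpha=O(\log n)$.*

### 1.6 Roadmap

The main argument is in Sections 2 and 3, which give the local search and the recurrence. Section 4 handles edge weights and derives Theorems 2 and 1. Section 5 proves Theorem 3, and readers who know that theorem can skip it.

## 2 Splitting a part

Consider a partition of a part $U$ into subparts. Call an edge of $U$ *crossing* if its endpoints lie in different subparts, and let $d_U(v)$ be the number of crossing edges at $v$.

**Lemma 1 ([10])** *Every part $U$ with $|U|\ge2$ can be partitioned in polynomial time into subparts of at most $|U|/2$ vertices each, so that*
$$\min\{d_U(S),\,d_U(U\setminus S)\}\le 2\alpha\,\delta_U(S)\qquad\text{for all } S\subseteq U. \tag{1}$$

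**Algorithm Split:** Begin with the partition into single vertices. While there is a crossing edge, apply Theorem 3 with the current weights $d_U$. If the cut found has ratio at least $1/2$, stop. Otherwise, let $S$ be a side of this cut with at most $|U|/2$ vertices. Remove the vertices of $S$ from their subparts, make $S$ a new subpart, and discard empty subparts.

**Proof of Lemma 1:** No subpart ever has more than $|U|/2$ vertices. When the algorithm stops, either $d_U$ is zero or every set has ratio at least $1/(2\alpha)$. In both cases (1) holds.

Consider a step that makes $S$ a subpart. For an edge with no endpoint in $S$, the step does not change whether it is crossing. Among the edges with an endpoint in $S$, at least $d_U(S)/2$ were crossing before the step, and exactly $\delta_U(S)$ are crossing after it. The ratio of $S$ was below $1/2$, so $\delta_U(S)<d_U(S)/2$. Thus each step reduces the number of crossing edges, and there are at most $m$ steps. $\square$

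## 3 Approximation within $O(\log^2 n)$

**Lemma 2** *For every $0\le j\le n$, one can find in polynomial time a set $S$ with $|S|=j$ and $\delta_V(S)\le (2\alpha\log n)\,b_j$.*

The algorithm has two stages.

**Cutting stage.** Apply algorithm Split to $V$, and then recursively to each subpart, until only single vertices remain. A part at depth $h$ has at most $n/2^h$ vertices, so the depth is at most $\log n$. There are at most $n$ parts at each depth.

For each part $U$ of the recursion, define the *charge* $f_U(S)$ of a set $S\subseteq U$ as follows. If $|U|=1$, the charge is $0$. If $U$ has subparts $U_1,\dots,U_l$, write $S_i=S\cap U_i$ and let
$$f_U(S)=\min\{d_U(S),\,d_U(U\setminus S)\}+\sum_{i=1}^l f_{U_i}(S_i). \tag{2}$$

**Proposition 3** *For every part $U$ of the recursion and every $S\subseteq U$,*
$$\delta_U(S)\le f_U(S)\le (2\alpha\log|U|)\,\delta_U(S).$$

**Proof:** We use induction on $|U|$. For $|U|=1$ all three quantities are zero.

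A crossing edge cut by $S$ is counted in both $d_U(S)$ and $d_U(U\setminus S)$. Every other edge of $U$ cut by $S$ is counted in some $\delta_{U_i}(S_i)$, which is at most $f_{U_i}(S_i)$. This gives the lower bound.

By (1), the induction hypothesis and $|U_i|\le|U|/2$,
$$f_U(S)\le 2\alpha\,\delta_U(S)+2\alpha(\log|U|-1)\sum_i\delta_{U_i}(S_i).$$
The upper bound follows because $\sum_i\delta_{U_i}(S_i)\le\delta_U(S)$. $\square$

**Combining stage.** Output a set of $j$ vertices whose charge $f_V$ is smallest.

**Proposition 4** *The combining stage can be carried out in polynomial time.*

**Proof:** We solve a more general problem, in which each vertex has an integer *price* $p(v)$, possibly negative. A call on $(U,p)$ computes, for all $0\le j\le|U|$, the value
$$F(U,p,j)=\min\{f_U(S)+p(S):\ S\subseteq U,\ |S|=j\},$$
together with a set attaining it. The combining stage is the call on $(V,0)$.

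If $U=\{v\}$, the two values are $0$ and $p(v)$. Otherwise, substituting $d_U(U\setminus S)=d_U(U)-d_U(S)$ in (2) shows that $f_U(S)+p(S)$ is the smaller of
$$\sum_i\big[f_{U_i}(S_i)+(p+d_U)(S_i)\big]\qquad\text{and}\qquad d_U(U)+\sum_i\big[f_{U_i}(S_i)+(p-d_U)(S_i)\big].$$
In either expression, the only constraint linking the sets $S_i$ is that their cardinalities sum to $j$. Therefore
$$F(U,p,j)=\min\big\{K(p+d_U,j),\ \ d_U(U)+K(p-d_U,j)\big\},$$
where
$$K(q,j)=\min_{j_1+\dots+j_l=j}\ \sum_i F(U_i,q,j_i).$$

So we make two calls on each subpart, one with prices $p+d_U$ and one with prices $p-d_U$. We then compute $K$ by the usual knapsack table: add the subparts one at a time, keeping the cheapest choice for each total cardinality. This takes $O(|U|^2)$ additions and comparisons. The numbers stay polynomially bounded, since a price changes by at most $m$ per level.

A part at depth $h$ is called $2^h$ times. Hence the total number of calls is at most $\sum_{0\le h\le\log n}n2^h<2n^2$. $\square$

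To finish the proof of Lemma 2, let $S$ be the output, and let $S^*$ be a set of $j$ vertices with $\delta_V(S^*)=b_j$. By Proposition 3 and the choice of $S$,
$$\delta_V(S)\le f_V(S)\le f_V(S^*)\le(2\alpha\log n)\,b_j. \qquad\square$$

**Remark:** Any approximation algorithm for min-ratio cuts with vertex weights can replace Theorem 3. The method of Arora, Rao and Vazirani [2] gives $\alpha=O(\sqrt{\log n})$; see [8, Corollary 2] for a randomized version with vertex weights. With it, the same proof yields a randomized algorithm with ratio $O(\log^{3/2}n)$, the ratio in the revised version of [4].

## 4 Edge weights and the three ratios

### 4.1 Edge weights

Theorem 2 follows from Lemma 2 by routine rounding. Let $w$ be the edge weights, and let $b_j$ now denote the optimum under $w$. Merge parallel edges and delete edges of weight zero. If no edge remains, every set is optimal.

Let $\rho=O(\log^2 n)$ be an integer with $\rho\ge2\alpha\log n$, and put $M=2\rho n^4+1$. For each value $t$ that occurs as an edge weight, form a graph $G_t$ by replacing each edge $e$ with
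$$\min\{\lceil n^2w(e)/t\rceil,\ M\}$$
parallel edges. This graph has size polynomial in $n$. Apply Lemma 2 to every $G_t$, and return the best of the resulting sets under $w$.

If $b_j=0$, each of these sets cuts no edge. Otherwise, consider the run in which $t$ is the largest edge weight in some optimal cut, so that $t\le b_j\le n^2t$. In $G_t$ this cut has size at most $n^2b_j/t+n^2\le 2n^2b_j/t$. The cut found in $G_t$ therefore has size at most $2\rho n^2b_j/t<M$.

In particular, it contains no edge that was replaced by $M$ copies. So each of its edges $e$ has at least $n^2w(e)/t$ copies, and its weight under $w$ is at most $2\rho b_j$. This proves Theorem 2. $\square$

### 4.2 The three ratios

Apply Theorem 2 with $j=n/2$, and let $c$ be the size of the bisection found. If $b=0$ then $c=0$. Otherwise we have both $c/b=O(\log^2 n)$ and, trivially, $c/b\le m/b$.

1. The geometric mean of the two bounds gives $c/b=O(\sqrt{m/b}\,\log n)$.
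2. Taking the bounds with exponents $2/3$ and $1/3$ gives $c/b=O((\log n)^{4/3}(m/b)^{1/3})$. This implies the second ratio, since $m\le n^2$ in a simple unweighted graph.
3. The third ratio holds because $\log^2 n=O(\sqrt n\log n)$.

This proves Theorem 1. $\square$

## 5 Min-ratio cuts

For completeness we prove Theorem 3, with $\alpha=16k$ where $k=\lceil\log(n+1)\rceil$. This is the region growing argument of [9], and nothing in this section is new.

Let $D=d(U)$. By linear programming, find distances $\ell$ on $U$ (nonnegative, symmetric, zero on the diagonal, and obeying the triangle inequality) that minimize $W=\sum_e\ell(e)$, summed over the edges of $U$, subject to
$$\sum_{v\in U}d(v)\,\ell(r,v)\ge1\qquad\text{for all } r\in U. \tag{3}$$
A cut whose lighter side has weight $\mu>0$ gives a feasible solution, with distance $1/\mu$ across the cut and $0$ within each side. The value of this solution is the ratio of the cut. So $W$ is at most the minimum ratio, and it suffices to find a set of ratio at most $16kW$.

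**Growing balls.** Put $R=1/(2D)$. We partition $U$ into balls of radius at most $R$. Let $Y$ be the set of vertices not yet covered, pick $r\in Y$, and let $B_t=\{v\in Y:\ell(r,v)\le t\}$. Let $\mathrm{vol}(t)$ be $W/n$ plus the total length of the edges of $Y$ that have an endpoint in $B_t$.

Divide $[0,R]$ into $k$ equal intervals. The function $\mathrm{vol}$ is nondecreasing and lies between $W/n$ and $(n+1)W/n$. Hence one of these intervals, $[s,s']$, has $\mathrm{vol}(s')\le2\,\mathrm{vol}(s)$. By the triangle inequality, the radii $t$ for which $B_t$ cuts a given edge $e$ form an interval of length at most $\ell(e)$. Therefore
$$\int_s^{s'}\delta_Y(B_t)\,dt\le\mathrm{vol}(s')\le2\,\mathrm{vol}(s).$$
Since $s'-s=1/(2kD)$, some $t\le R$ satisfies $\delta_Y(B_t)\le4kD\,\mathrm{vol}(t)$. Find such a ball by trying the at most $n$ distinct sets $B_t$, remove it from $Y$, and repeat.

There are at most $n$ removed balls, and each edge contributes to the volume of at most one of them. So their volumes sum to at most $2W$, and at most $8kDW$ edges join different balls. Thus
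$$\sum_B\delta_U(B)\le16kWD=16kW\sum_B d(B). \tag{4}$$

**Choosing the cut.** If every ball has $d(B)\le D/2$, then by (4) some ball has ratio at most $16kW$.

Otherwise, let $r$ be the center of a ball with $d(B)>D/2$. For $t\ge R$, the set $S_t=\{v\in U:\ell(r,v)>t\}$ is disjoint from this ball, so $d(S_t)<D/2$. By (3) and the triangle inequality, respectively,
$$\int_R^\infty d(S_t)\,dt\ge1-RD=\frac12,\qquad\int_R^\infty\delta_U(S_t)\,dt\le W.$$
Hence one of the at most $n$ distinct sets $S_t$ has ratio at most $2W$. $\square$
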